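\documentclass[11pt]{article}

\usepackage{amsmath,amssymb}
\usepackage[lined]{algorithm2e}
\usepackage{times}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assert}{Assertion}

\newcommand{\qed}{\hfill $\Box$ \medbreak}
\newenvironment{proof}{\noindent {\bf Proof.}}{\qed}

\def\cT{{\cal T}}
\def\cA{{\cal A}}

\title{Collaborative Search on the Plane with a Single Loop}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that $k$ identical probabilistic agents leave the origin of the
two-dimensional grid to look for a treasure at distance $D$. They cannot
communicate, and they know neither $D$ nor $k$. Feinerman, Korman, Lotker and
Sereni proved that, for every constant $\varepsilon>0$, the expected search time
can be brought within a factor $O(\log^{1+\varepsilon}k)$ of $D+D^2/k$, and that
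a factor $O(\log k)$ is impossible. We give a short, self-contained proof of this
theorem. It also yields the sharp form that was obtained later: for a positive
non-decreasing function $\phi$, a factor $O(\phi(k))$ is achievable if and only
if $\sum_k 1/(k\phi(k))$ converges.

The algorithm has a single loop. For $t=1,2,4,\dots$, an agent cuts the spiral
around the origin into blocks of $t$ nodes and walks along one random block. The
terms of the series, suitably scaled, are the probabilities of the blocks. The
lower bound consists of Markov's inequality and a telescoping sum.
\end{abstract}

\section{Introduction}\label{sec:introduction}

\paragraph{Background and Motivation:}
Desert ants forage around their nest with little or no contact between
individuals. To model such behavior, Feinerman, Korman, Lotker and
Sereni~\cite{FKLS12} asked how quickly $k$ independent copies of one randomized
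searcher can find a treasure at an unknown distance $D$ in the grid. If the agents
know $k$, the answer is $\Theta(D+D^2/k)$. If they do not, they face a dilemma. A
lone agent should sweep the vicinity of the nest, whereas a member of a large
group should usually leave this job to others and travel farther. A
\emph{uniform} algorithm, that is, one given no information about $k$, has to suit
all group sizes at once. Its \emph{competitiveness} is the factor by which its
expected running time exceeds $D+D^2/k$. The main result of~\cite{FKLS12} is the
following.

\begin{theorem}[\cite{FKLS12}]\label{thm:main}
Uniform algorithms can achieve competitiveness $O(\log^{1+\varepsilon}k)$ for each
constant $\varepsilon>0$, but they cannot achieve competitiveness $O(\log k)$.
\end{theorem}

\paragraph{Our Results:}
We give a simpler proof of both halves of Theorem~\ref{thm:main}. The whole proof
is in Sections~\ref{sec:unknown} and~\ref{sec:uniform-lower}, and it relies on no
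earlier result about search.

The original algorithm has three nested loops. The inner loop runs through guesses
for $k$, each with its own travel radius and search length. The middle loop
doubles a time budget. The outer loop repeats the smaller budgets, so that the
failure probability decays faster than geometrically. We keep only the middle
loop, and make one trip per budget. Guesses for $k$ are not needed, because one
heavy-tailed distribution on the blocks of the spiral serves every $k$: a group of
$k$ agents is likely to hit any given block of probability at least $1/k$.
Repetitions are not needed, because each sufficiently late stage fails with
probability at most $1/e$ while the budget only doubles, and $2<e$. Since the
treasure lies in just one block, there are also no intersections of balls to
estimate. For every positive non-decreasing $\phi$ with
$\sum_k1/(k\phi(k))<\infty$, we obtain expected time $O(D+\phi(k)D^2/k)$.

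For the lower bound we keep the idea of~\cite{FKLS12}: each group size demands
some work from an agent, and the agent has to meet all these demands with one
walk. The original proof separates the demands using disjoint annuli, whose sizes
must be estimated from the growth of $\phi$. We let the demands overlap and add
them with telescoping weights. This gives $\sum_k1/((k+1)\phi(k))\le8$ for every
$\phi(k)$-competitive uniform algorithm, with no regularity assumption on $\phi$.

The bounds of~\cite{FKLS12} for agents that have an estimate of $k$ follow in a
few more lines (Corollaries~\ref{cor:known} and~\ref{cor:approx}).
Section~\ref{sec:harmonic} shows that the upper bound can also be obtained with
the same kinds of moves as the original algorithm.

\paragraph{Related Work:}
Spiral search and doubling are classical tools for a single searcher; see
Baeza-Yates, Culberson and Rawlins~\cite{BCR93}. The series criterion is not new.
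It can be found in the journal article of Feinerman and Korman~\cite{FK17}, where
it reads $\sum_j1/\phi(2^j)<\infty$. For non-decreasing $\phi$, this is equivalent
to our condition by Cauchy's condensation test.

The closest ancestor of our algorithm is the \emph{harmonic algorithm}
of~\cite{FKLS12}, from which we take the idea of a heavy-tailed choice of
destination. In that algorithm each agent makes a single trip. For a small fixed
$\delta>0$, it succeeds with good probability in time $O(D+D^{2+\delta}/k)$,
provided that $k$ exceeds a constant multiple of $D^\delta$. Our observation is
that such a choice gives the sharp bound when it is repeated at doubling scales.
Clementi, d'Amore, Giakkoupis and Natale~\cite{CDGN20} study another very simple
uniform strategy, namely L\'evy walks with random exponents. They prove a
high-probability bound that loses a factor polylogarithmic in $D$ and assumes
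$k\ge\log^8D$, so it does not yield Theorem~\ref{thm:main}.

For known $k$, Lenzen, Lynch, Newport and Radeva~\cite{LLNR14} give low-memory
algorithms based on a growing estimate of $D$; for unknown $k$ they refer to the
technique of~\cite{FKLS12}. Fraigniaud, Korman and Rodeh~\cite{FKR16} consider
non-communicating searchers who open boxes from an ordered list. We treat the
spiral as such a list, but we have to pay for travel.

\section{Preliminaries}\label{sec:preliminaries}

We use the model of~\cite{FKLS12}. The agents start at time $0$ from the
\emph{source} $s=(0,0)$ of the grid $\mathbb{Z}^2$, and crossing an edge takes one
unit of time. They run the same protocol with independent random choices and do
not communicate. Memory and internal computation are free. Let $d(u)$ be the grid
distance from $s$ to $u$, and let $B(r)=\{u: d(u)\le r\}$. There are $4j$ nodes at
each distance $j\ge1$, so
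\begin{equation}\label{eq:ball}
|B(r)\setminus\{s\}|=2\lfloor r\rfloor(\lfloor r\rfloor+1)\ge r^2
\qquad\text{for every real } r\ge1 .
\end{equation}

The treasure is at a node $\tau$ with $d(\tau)=D\ge1$, and it is found when some
agent visits $\tau$. We write $\cT_\cA(D,k)$ for the expected time that $k$ agents
running $\cA$ need to find it, maximized over the nodes at distance $D$. Given a
positive function $\phi$, the algorithm is \emph{$\phi(k)$-competitive} if
\begin{equation}\label{eq:competitive}
\cT_\cA(D,k)\le\phi(k)\,(D+D^2/k)
\end{equation}
for all positive integers $D$ and $k$. In a competitiveness bound, $\log k$ is to
be read as $\log(k+1)$, so that it does not vanish at $k=1$.

Let $v_0=s,v_1,v_2,\dots$ be the nodes in the order of the usual square
\emph{spiral}. Consecutive nodes are adjacent, and for each integer $r\ge0$ the
first $(2r+1)^2$ nodes fill the square $[-r,r]^2$. Taking $r=D$ and
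$r=\lfloor t/2\rfloor$, respectively, gives the two facts that we need.
\begin{itemize}
\item[(S1)] The treasure is at $v_n$ for some $n<9D^2$.
\item[(S2)] For every positive integer $t$, the first $t^2$ nodes lie in $B(t)$.
\end{itemize}

\section{Upper Bounds}\label{sec:upper}

\subsection{Unknown Number of Agents}\label{sec:unknown}

The first half of Theorem~\ref{thm:main} is the case
$\phi(k)=\log^{1+\varepsilon}(k+1)$ of the next theorem.

\begin{theorem}\label{thm:upper}
Let $\phi$ be positive and non-decreasing, with
$\sum_{m\ge1}1/(m\phi(m))<\infty$. Then some uniform algorithm has expected
running time $O(D+\phi(k)D^2/k)$, and so is $O(\phi(k))$-competitive. The implied
constants depend only on $\phi$.
\end{theorem}

\begin{proof}
For $m\ge1$ put $p_m=c/(m\phi(m))$, where the constant $c>0$ is chosen so that
$\sum_{m\ge1}p_m\le1/3$. Every agent runs Algorithm~\ref{alg:block}. In stage $t$,
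\emph{block} $m$ means the path $v_{mt},v_{mt+1},\dots,v_{mt+t-1}$.

\begin{algorithm}[ht]
\For(stage $t$){$t=1,2,4,8,\dots$}{
Pick each $m\in\{1,\dots,t-1\}$ with probability $p_m$, and $m=0$ with the
remaining probability\;
Go to the start of block $m$, walk along the block, and return to $s$\;
}
\caption{The block algorithm.}\label{alg:block}
\end{algorithm}

By (S2), stage $t$ takes at most $3t$ steps. Hence every agent has finished it by
time $3(1+2+4+\dots+t)<6t$. Set
\[
L=3D+\frac{9D^2\phi(k)}{ck}.
\]
Say that stage $t$ \emph{fails} if no agent picks the block containing the
treasure in its own stage $t$.

\begin{assert}\label{as:stage}
Each stage $t\ge L$ fails with probability at most $1/e$.
\end{assert}
Indeed, by (S1) the treasure lies in a block $m<9D^2/t$. Since $t\ge L$, we have
both $m<t$ and $m<ck/\phi(k)$. If $m=0$, then even a single agent misses this
block with probability at most $1/3<1/e$. So let $m\ge1$. As
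$c/\phi(k)\le c/\phi(1)=p_1\le1$, we have $m\le k$, and therefore
\[
p_m\ge\frac{c}{m\phi(k)}\ge\frac1k .
\]
All $k$ agents thus miss block $m$ with probability at most $(1-1/k)^k\le1/e$,
which proves the assertion.

Let $t_0<2L$ be the least power of two that is at least $L$. The stages are
independent. So, with probability $1$, some stage from $t_0$ on does not fail, and
the first such stage is $2^it_0$ with probability at most $e^{-i}$. In that case
the treasure is found by time $6\cdot2^it_0$. The expected running time is
therefore at most
\[
\sum_{i\ge0}6\cdot2^it_0\,e^{-i}\le\frac{12L}{1-2/e}
=O\!\left(D+\frac{\phi(k)D^2}{k}\right).
\]
\end{proof}

\subsection{Number of Agents Known up to a Constant Factor}

Changing the distribution gives the optimal bound for informed agents.

\begin{corollary}[\cite{FKLS12}]\label{cor:known}
Let $\rho\ge1$ be a constant. If each agent $a$ is given a number $k_a$ between
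$k/\rho$ and $\rho k$, then expected running time $O(D+D^2/k)$ is achievable.
\end{corollary}

\begin{proof}
In Algorithm~\ref{alg:block}, let agent $a$ pick $m$ uniformly from
$\{0,\dots,\lceil k_a/\rho\rceil-1\}$, and skip the stage if $m\ge t$. Since
$k/\rho^2\le\lceil k_a/\rho\rceil\le k$, it picks each $m<k/\rho^2$ with
probability at least $1/k$. Hence Assertion~\ref{as:stage} holds with
$L=3D+9\rho^2D^2/k$, and the expected time is $O(L)$ as before.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

\subsection{A Tight Lower Bound for Uniform Algorithms}\label{sec:uniform-lower}

The next theorem implies the second half of Theorem~\ref{thm:main}, because every
tail of the series $\sum_k1/((k+1)\log(k+1))$ diverges. As $k+1\le2k$, it also
shows that the convergence condition of Theorem~\ref{thm:upper} is necessary.

\begin{theorem}\label{thm:lower}
Let $\phi$ be a positive function and $K$ a set of positive integers. If a uniform
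algorithm satisfies~\eqref{eq:competitive} for all $D\ge1$ and all $k\in K$, then
\[
\sum_{k\in K}\frac{1}{(k+1)\phi(k)}\le8 .
\]
\end{theorem}

\begin{proof}
We may assume that $K$ is finite. Choose an integer $t$ so large that
\[
r_k:=\sqrt{\frac{tk}{4\phi(k)}}\ \ge\ k\qquad\text{for all }k\in K.
\]
For $u\ne s$, let $q(u)$ be the probability that a given agent, walking on a grid
with no treasure, visits $u$ by time $t$. The algorithm is uniform, so $q(u)$ does
not depend on the number of agents. An agent reaches at most $t$ new nodes in $t$
steps, so $\sum_{u\ne s}q(u)\le t$.

Let $k\in K$ and $1\le d(u)\le r_k$. Then $k$ agents find a treasure at $u$ in
expected time at most $\phi(k)(r_k+r_k^2/k)\le2\phi(k)r_k^2/k=t/2$. By Markov's
inequality they find it by time $t$ with probability at least $1/2$. By the union
bound this probability is at most $kq(u)$. Thus $1/k\le2q(u)$.

Since $\sum_{k\ge j}\frac1{k(k+1)}=\frac1j$, applying this to the least $k\in K$
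with $d(u)\le r_k$, if there is one, shows that every $u\neq s$ satisfies
\[
\sum_{k\in K:\ d(u)\le r_k}\frac1{k(k+1)}\le2q(u).
\]
Sum over all $u\ne s$. By~\eqref{eq:ball}, each $k\in K$ is counted at least
$r_k^2$ times, so
\[
\frac t4\sum_{k\in K}\frac1{(k+1)\phi(k)}
=\sum_{k\in K}\frac{r_k^2}{k(k+1)}\le2\sum_{u\ne s}q(u)\le2t .
\]
\end{proof}

\subsection{A Lower Bound for Agents with an Estimate of $k$}

\begin{corollary}[\cite{FKLS12}]\label{cor:approx}
Let $0<\epsilon(x)\le1$ for every positive integer $x$, and let $\phi$ be
non-decreasing. Suppose that an algorithm satisfies~\eqref{eq:competitive}
whenever each agent is given an estimate $x$ with $x^{1-\epsilon(x)}\le k\le x$.
Then $\phi(x)\ge\frac1{11}\epsilon(x)\ln x$ for every positive integer $x$.
\end{corollary}

\begin{proof}
Fix $x$ and put $y=x^{1-\epsilon(x)}\ge1$. Giving every agent the input $x$
defines a uniform algorithm, to which Theorem~\ref{thm:lower} applies with
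$K=\{\lceil y\rceil,\dots,x\}$. Hence
\[
8\phi(x)\ge\sum_{k\in K}\frac1{k+1}\ge\ln\frac{x+2}{\lceil y\rceil+1}
\ge\ln\frac{x}{3y}=\epsilon(x)\ln x-\ln3 .
\]
Taking $D=1$ and $k=x$ in~\eqref{eq:competitive} gives $\phi(x)\ge1/2$. So
$\ln3\le3\phi(x)$, and the claim follows.
\end{proof}

\section{A Rescaled Harmonic Algorithm}\label{sec:harmonic}

Algorithm~\ref{alg:block} follows a distant piece of the spiral centered at the
source. The model allows this, but the algorithms of~\cite{FKLS12} use only three
kinds of moves: going to a random node, searching locally around that node, and
returning to the source. The local search is a spiral that visits, in $x$ steps,
all nodes within distance $\sqrt x/2$ of its starting point. This section, which
is not needed for Theorem~\ref{thm:main}, runs our argument with those moves.

\begin{theorem}\label{thm:harmonic}
Under the hypotheses of Theorem~\ref{thm:upper}, expected running time
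$O(D+\phi(k)D^2/k)$ is achieved by a uniform algorithm with a single loop that
uses only these three moves.
\end{theorem}

\begin{proof}
For $z\ne s$ put $p(z)=c/\bigl(d(z)^2\phi(d(z))\bigr)$, where $c>0$ is now chosen
so that $\sum_{z\ne s}p(z)=4c\sum_{r\ge1}1/(r\phi(r))\le1/8$. Every agent runs
Algorithm~\ref{alg:harmonic}.

\begin{algorithm}[ht]
\For(stage $w$){$w=1,2,4,8,\dots$}{
Pick each $z\in B(w)\setminus\{s\}$ with probability $p(z)$, and $z=s$ with the
remaining probability\;
Go to the node $wz$, search locally for $16w^2$ steps, and return to $s$\;
}
\caption{The rescaled harmonic algorithm.}\label{alg:harmonic}
\end{algorithm}

Stage $w$ takes $O(w^2)$ steps, and so it ends by time $O(w^2)$. Put
$L=D+2D^2\phi(k)/(ck)$ and consider a stage with $w^2\ge L$. Obtain $z$ by
rounding both coordinates of $\tau/w$ towards zero. Then $r=d(z)\le D/w\le w$, and
$\tau$ is within distance $2w$ of $wz$. So an agent that picks $z$ finds the
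treasure.

If $z=s$, then no agent picks it with probability at most $1/8<e^{-2}$. Otherwise
$r\le r^2\le ck/(2\phi(k))\le k$, so $p(z)\ge c/(r^2\phi(k))\ge2/k$, and again no
agent picks $z$ with probability at most $e^{-2}$. The first stage with
$w^2\ge L$ has $w^2<4L$. As in Theorem~\ref{thm:upper}, the expected time is
$O\bigl(L\sum_{i\ge0}(4/e^2)^i\bigr)=O(L)$.
\end{proof}

\section{Conclusion and Discussion}

The two proofs explain why the same series governs both bounds. For a speed-up of
about $k/\phi(k)$, about that many blocks should each be chosen with probability
at least $1/k$. For non-decreasing $\phi$, the convergence of
$\sum_k1/(k\phi(k))$ is what allows one probability distribution to do this for
all $k$ together. Conversely, the visiting probabilities $q(u)$ of any uniform
algorithm obey the same kind of constraint, since they add up to at most the time
spent. We have not tried to optimize the constants or the memory of the agents.

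\begin{thebibliography}{9}

\bibitem{BCR93}
R.~A. Baeza-Yates, J.~C. Culberson and G.~J.~E. Rawlins.
Searching in the plane.
\emph{Information and Computation} 106 (1993), 234--252.

\bibitem{CDGN20}
A.~Clementi, F.~d'Amore, G.~Giakkoupis and E.~Natale.
Search via parallel L\'evy walks on $\mathbb{Z}^2$.
arXiv:2004.01562.

\bibitem{FK17}
O.~Feinerman and A.~Korman.
The ANTS problem.
\emph{Distributed Computing} 30 (2017). arXiv:1701.02555.

\bibitem{FKLS12}
O.~Feinerman, A.~Korman, Z.~Lotker and J.-S. Sereni.
Collaborative search on the plane without communication.
In \emph{Proc.\ PODC}, 2012. arXiv:1205.2170.

\bibitem{FKR16}
P.~Fraigniaud, A.~Korman and Y.~Rodeh.
Parallel exhaustive search without coordination.
In \emph{Proc.\ STOC}, 2016. arXiv:1511.00486.

\bibitem{LLNR14}
C.~Lenzen, N.~Lynch, C.~Newport and T.~Radeva.
Trade-offs between selection complexity and performance when searching the plane
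without communication.
In \emph{Proc.\ PODC}, 2014. arXiv:1405.1688.

\end{thebibliography}

\end{document}
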